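# A Stochastic-to-Random-Order Transformation under Arbitrary Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how much harder online learning can be in the random-order model than with i.i.d. data. The answer depends on the size of the feedback and not on the parameter space or the loss. If each round reveals one of $K$ symbols, then restarting an optimal stochastic algorithm gives random-order regret at most $\tilde O(\sqrt K)$ times the stochastic minimax regret. No stability, convexity or uniform convergence is assumed. The proof compares sampling with and without replacement under adaptively chosen observations. For bandit feedback, two runs of any algorithm for Bernoulli losses suffice, and they preserve its pseudo-regret and inconsistency up to absolute constants on every instance. Finally, the factor $\sqrt K$ is necessary: some problems have minimax regret $\tilde O(n^{2/3})$ on i.i.d. data and $\Omega(n)$ in random order.

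## 1 Introduction

Many guarantees that hold for i.i.d. data are impossible against an adversary. Under bandit feedback, for example, a stochastic learner can have logarithmic regret on each fixed instance, or regret $\tilde O(\sqrt n)$ while almost never changing its decision. Neither is achievable in adversarial order.

The random-order model keeps the data set adversarial and randomizes only its order, in the hope of recovering the stochastic guarantees. Dong and Yoshida (2023) gave a general transformation for this model. It starts from an offline algorithm of low average sensitivity and needs to see every data point in full. Bernasconi et al. (2025) adapted stochastic algorithms for several problems, and suggested that the two models typically have the same minimax rates. This leaves a basic question. *Does every stochastic guarantee carry over to random order, whatever the problem and the feedback?*

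We show that the answer is governed by the number $K$ of symbols that one round can reveal. Write $R_{\rm ro}$ and $R_{\rm iid}$ for the two minimax regrets. Every problem with losses in $[0,1]$ satisfies
$$
R_{\rm ro}(n)=O\big(B\cdot R_{\rm iid}(n/B)+1\big),\qquad B=\min\{60\sqrt K\ln n,\ \sqrt n\}
$$
(Theorem 4.1). The transformation only restarts the stochastic algorithm $O(B)$ times. Our main tool says that, for about $n/\sqrt K$ rounds, what an algorithm sees in random order is statistically close to what it sees on i.i.d. data. This holds even if the algorithm has unlimited memory, knows the data set, and chooses adaptively among infinitely many ways of observing a point.

Under bandit feedback, the observed loss can be rounded to one random bit. The two models then compare pointwise, which gives a black-box transformation for all bandit problems (Theorem 6.1).

In the other direction, we construct problems on which $R_{\rm ro}/R_{\rm iid}=\tilde\Omega(\sqrt K)$ (Theorem 7.1). We also construct a single problem, with unbounded feedback, whose two rates are $\tilde O(\sqrt n)$ and $\Omega(n^{3/4})$ (Theorem 7.2). Both terms of $B$ are thus optimal up to logarithms. To our knowledge, these are the first polynomial separations between the minimax regrets of the two models.

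## 2 Related Works

**Online learning in random order.** Garber et al. (2020) and Sherman et al. (2021) studied convex optimization in this model. Dong and Yoshida (2023) derived approximate regret and inconsistency bounds from average sensitivity, and Sakaue and Yoshida (2026) refined these to small-loss bounds. These works assume full information and use problem structure. Our results are strongest for limited feedback and do not replace their bounds.

The closest work is Bernasconi et al. (2025). Their simulation template, which they note is not a black-box reduction, gives $\tilde O(\sqrt n)$-type bounds for delays, constraints, and finite-armed bandits with switching costs. They also use the birthday paradox to make one particular stochastic algorithm fail in random order. Our lower bounds use birthday collisions too, but apply to all algorithms. Foster et al. (2022) relate adversarial regret to a convexified stochastic problem, at a cost that grows with the logarithm of the number of decisions. Our transformation has no such dependence.

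**Sampling with and without replacement.** For an urn of $n$ balls in $K$ colors, Stam (1978) bounded the relative entropy between the two ways of drawing $m\le n/2$ balls by $O(Km^2/n^2)$. Diaconis and Freedman (1980) derived finite de Finetti theorems from bounds of this kind. Han and Niles-Weed (2024) treated balls observed through a fixed noisy channel. They expressed the likelihood ratio as a permanent and measured the channel by its $\chi^2$ capacity, and we do the same. The new feature here is that the channel is chosen adaptively, so the observations are not exchangeable.

Jaeger and Tessaro (2019) and Dinur (2020) restrict the observer's memory instead of its feedback. Blanc (2023) showed, for adaptive data analysis, that short answers about random sample points leak little about the sample.

**Entropy bounds for permanents.** Lemma 5.1 uses Radhakrishnan's (1997) device of exposing the rows of a matrix in random order. We use it in the form, based on marginals, of Cuckler and Kahn (2009) and Anari and Rezaei (2019). Our lemma concerns rectangular matrices and retains an extra term that measures how unevenly the columns are used. That term produces the factor $\sqrt K$ in place of $K$.

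## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $u=(1/n,\dots,1/n)$. Constants in $O(\cdot)$ are absolute.

### 3.1 Online learning with general feedback

A problem consists of an input space $\mathcal X$, a parameter space $\Theta$, a loss $\ell:\Theta\times\mathcal X\to[0,1]$, and discrete feedback distributions $\phi(\cdot\mid\theta,x)$. At time $t$ the learner chooses $\theta_t$ and a point $x$ arrives. The learner incurs $\ell(\theta_t,x)$ and observes only $y_t\sim\phi(\cdot\mid\theta_t,x)$. The parameter $\theta_t$ is a measurable function of $y_1,\dots,y_{t-1}$ and an independent random seed.

The feedback is *$K$-ary* if, for each $\theta$, some set of at most $K$ symbols supports $\phi(\cdot\mid\theta,x)$ for all $x$. We allow $2\le K\le\infty$.

### 3.2 Stochastic and random-order models

Fix a data set $X=(x_1,\dots,x_n)$, and let $x_{J_t}$ arrive at time $t$. We consider two laws:

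- Under $P$, the *random-order model*, $(J_1,\dots,J_n)$ is a uniform permutation of $[n]$.
- Under $Q$, the $J_t$ are independent and uniform on $[n]$.

Let $\mu(\theta)=\frac1n\sum_j\ell(\theta,x_j)$, $\mu^*=\inf_\theta\mu(\theta)$ and $\Delta(\theta)=\mu(\theta)-\mu^*$. Following Dong and Yoshida (2023), define
$$
\mathrm{Regret}_\epsilon(n)=\mathbb E_P\sum_{t=1}^n\ell(\theta_t,x_{J_t})-(1+\epsilon)n\mu^*,\qquad
\mathrm{Inconsistency}(n)=\mathbb E_P\sum_{t<n}\mathbb I\{\theta_t\ne\theta_{t+1}\}.
$$
We write $\mathrm{Regret}=\mathrm{Regret}_0$, and $R_{\rm ro}(n)=\inf_{\mathcal A}\sup_X\mathrm{Regret}(n)$.

In the *stochastic model*, the points are i.i.d. from a finitely supported distribution. The law $Q$ is one such instance, and $\mu,\mu^*,\Delta$ are defined analogously for the others. Regret is again measured against the best parameter in hindsight. At horizon $m$ it equals $\mathbb E S_m+\Gamma_m$, where, in the case of $Q$,
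$$
S_m=\sum_{t=1}^m\Delta(\theta_t),\qquad
\Gamma_m=m\mu^*-\mathbb E_Q\inf_\theta\sum_{t=1}^m\ell(\theta,x_{J_t}).
$$
We call $S_m$ the *pseudo-regret*. Both terms are nonnegative, and $\Gamma_m$ does not depend on the algorithm.

Let $R_{\rm iid}(n)$ be the largest stochastic minimax regret over integer horizons $m\le n$. An i.i.d. sample is in random order given its multiset. Hence, at each horizon, the stochastic minimax regret is at most the random-order one.

### 3.3 Feedback capacity

**Definition 3.1.** Let $\bar\phi(y\mid\theta)$ be the mean of $\phi(y\mid\theta,x_j)$ over a uniform $j\in[n]$. When it is positive, let $\chi(\theta,y)=\mathrm{Var}_j[\phi(y\mid\theta,x_j)]/\bar\phi(y\mid\theta)^2$. Set
$$
\kappa=\sup_\theta\sum_y\bar\phi(y\mid\theta)\chi(\theta,y),\qquad
\kappa_\infty=\sup_{\theta,y}\chi(\theta,y).
$$

Clearly $\kappa\le\kappa_\infty$. Since $\mathrm{Var}_j[\phi]\le\bar\phi(1-\bar\phi)$, $K$-ary feedback has $\kappa\le K-1$.

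## 4 Stochastic-to-Random-Order Transformation

The following is our main upper bound.

**Theorem 4.1.** *Consider any problem with $K$-ary feedback. For $n\ge4$ and $B=\min\{60\sqrt K\ln n,\sqrt n\}$,*
$$
R_{\rm ro}(n)=O\big(B\cdot R_{\rm iid}(n/B)+1\big).
$$

The bound is attained by Algorithm 1.

> **Algorithm 1: Restarting a stochastic algorithm**
>
> **Input:** an algorithm $\mathcal A$ for horizon $m$.
> 1. Divide the $n$ rounds into $\lceil n/m\rceil$ consecutive blocks of length $m$, the last possibly shorter.
> 2. In each block, run a new copy of $\mathcal A$ with an independent seed.

Each copy ignores earlier feedback. Its run therefore has the same law as a run of $\mathcal A$ on the first rounds of $P$. We compare this law with $Q$ by the next theorem, proved in Section 5.

**Theorem 4.2 (Adaptive comparison).** *Fix any algorithm, any data set, and $1\le m\le n/2$. Let $L_m$ be the likelihood ratio $dP/dQ$ of the seed and $(y_1,\dots,y_m)$. Then:*

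*(a) $(\mathbb E_QL_m^r)^{1/r}\le\exp(900\,r^2\kappa m^2/n^2)$ for every $2\le r\le n/m$.*

*(b) $L_m\le\min\{\exp(5\kappa_\infty m/n),\ 4^{m^2/n}\}$ pointwise.*

In random order, $\theta_t$ is not independent of the point on which it is evaluated. The following lemma, proved in Appendix A, controls this dependence.

**Lemma 4.3.** *If $m\le\lceil n/2\rceil$, then Algorithm 1 satisfies*
$$
\mathbb E_P\sum_{t=1}^n\big(\ell(\theta_t,x_{J_t})-\mu(\theta_t)\big)\le\sqrt{20\kappa(m-1)},\tag{1}
$$
$$
\mathrm{Regret}(n)\le2\lceil n/m\rceil\,\mathbb E_PS_m+2\max_{t<m}\Gamma_t.\tag{2}
$$

*Proof of Theorem 4.1.* Let $m=\lfloor n/B\rfloor$, so that $1\le m\le n/2$ and $\lceil n/m\rceil\le3B$. Put $R=R_{\rm iid}(m)+1/n$, and choose $\mathcal A$ with stochastic regret at most $R$ at horizon $m$. Then $\mathbb E_QS_m\le R$. Also $\Gamma_t\le R$ for $t\le m$, since every algorithm has regret at least $\Gamma_t$ under $Q$ at horizon $t$.

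If $B=\sqrt n$, Theorem 4.2(b) gives $\mathbb E_PS_m\le4R$.

Otherwise take $r=2\ln n$. Theorem 4.2(a) gives $(\mathbb E_QL_m^r)^{1/r}\le e$. By Hölder's inequality, $0\le S_m\le m$ and $m/R\le n^2$,
$$
\mathbb E_PS_m=\mathbb E_Q[L_mS_m]\le e\big(\mathbb E_QS_m^{r/(r-1)}\big)^{1-1/r}\le eR\,(m/R)^{1/r}\le e^2R.
$$
In both cases, (2) yields $\mathrm{Regret}(n)\le(6e^2B+2)R$. ∎

If the stochastic guarantee holds with high probability, $O(\sqrt K)$ restarts suffice. This version also covers approximation algorithms.

**Corollary 4.4.** *Let the feedback be $K$-ary, let $m=\lfloor n/(60\sqrt K)\rfloor\ge1$, and let $\epsilon,R\ge0$. Suppose that, with $Q$-probability at least $1-n^{-2}$, $\mathcal A$ changes its parameter at most $I$ times and $\sum_{s\le t}(\mu(\theta_s)-(1+\epsilon)\mu^*)\le R$ for all $t\le m$. Then Algorithm 1 has*
$$
\mathrm{Regret}_\epsilon(n)=O(\sqrt K\,R+K^{1/4}\sqrt n),\qquad
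\mathrm{Inconsistency}(n)=O(\sqrt K\,(I+1)).
$$

*Proof.* By Theorem 4.2(a) with $r=2$ and Cauchy–Schwarz, each run violates the guarantee with $P$-probability at most $e/n$. Such runs occupy at most $e$ rounds in expectation. Sum over the $O(\sqrt K)$ runs and add (1). ∎

## 5 Adaptive Comparison via Permanents

The proof of Theorem 4.2 rests on the following inequality, proved in Appendix B. The number $D$ in it is the permanent of the matrix with rows $q_1,\dots,q_t$.

**Lemma 5.1.** *Let $t\le n/2$, and draw independent indices from probability vectors $q_1,\dots,q_t$ on $[n]$. Suppose they are distinct with probability $D>0$. Let $p_s$ be the law of the $s$-th index given distinctness, and put*
$$
\Lambda=\frac{D}{\prod_{k=0}^{t-1}(1-k/n)},\qquad w=\sum_{s=1}^t(p_s-u).
$$
*Then*
$$
\ln\Lambda+\tfrac12\|w\|^2\le5\sum_{s=1}^t\|q_s-u\|^2 .
$$

*Proof of Theorem 4.2.* It suffices to fix the seed. The history $H_t=(y_1,\dots,y_t)$ then determines $\theta_1,\dots,\theta_{t+1}$.

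**Step 1: the likelihood ratio.** Define
$$
q_s(j)=\frac{\phi(y_s\mid\theta_s,x_j)}{n\bar\phi(y_s\mid\theta_s)},\qquad
v_s=\|q_s-u\|^2=\frac{\chi(\theta_s,y_s)}n\le1,\qquad V_t=\sum_{s\le t}v_s .
$$
Under $Q$, the symbol $y_s$ has conditional law $\bar\phi(\cdot\mid\theta_s)$. Hence
$$
\mathbb E_Q[q_s\mid H_{s-1}]=u,\qquad\mathbb E_Q[v_s\mid H_{s-1}]\le\kappa/n.\tag{3}
$$

The probability of $H_t$ is the average of $\prod_s\phi(y_s\mid\theta_s,x_{j_s})$. The average runs over all tuples $(j_1,\dots,j_t)$ under $Q$, and over tuples of distinct indices under $P$. Thus $L_t$ is exactly the number $\Lambda$ of Lemma 5.1, and $p_s$ is the $P$-law of $J_s$ given $H_t$. Let $w_t$ be the corresponding vector $w$, with $w_t=0$ if $L_t=0$. The lemma gives
$$
L_t\,e^{\|w_t\|^2/2}\le e^{5V_t}.\tag{4}
$$

Let $\lambda=-\ln(1-m/n)$. By convexity, $\lambda\le(m/n)\ln4$. For $t\le m$, deleting one of the vectors $q_s$ cannot decrease $D$, and it removes from the denominator of $\Lambda$ a factor of at least $e^{-\lambda}$. Delete all vectors with $5v_s>\lambda$ and apply Lemma 5.1 to the rest. This gives
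$$
\ln L_t\le\sum_{s\le t}\min\{5v_s,\lambda\}\qquad(t\le m).\tag{5}
$$
Part (b) follows, because $v_s\le\kappa_\infty/n$.

**Step 2: one more round.** Let $t<m$ and $L_t>0$. The next index is uniform among the unused ones, so
$$
P(J_{t+1}=j\mid H_t)=\frac{1-\sum_{s\le t}p_s(j)}{n-t}=\frac1n-\frac{w_t(j)}{n-t}.\tag{6}
$$
This probability is at most $1/(n-t)$. Consequently,
$$
\rho:=\frac{L_{t+1}}{L_t}=1-\frac n{n-t}\langle q_{t+1},w_t\rangle,\qquad0\le\rho\le\frac n{n-t}\le e^\lambda .
$$
By (3) and $\langle u,w_t\rangle=0$, we have $\mathbb E_Q[\rho\mid H_t]=1$. By Jensen's inequality and (3),
$$
\mathbb E_Q[(\rho-1)^2\mid H_t]\le4\,\mathbb E_Q\Big[\sum_jq_{t+1}(j)w_t(j)^2\ \Big|\ H_t\Big]=\frac{4\|w_t\|^2}n .
$$
Since $r\le n/m$, we have $e^{r\lambda}\le4$. Taylor's theorem then gives $\rho^r\le1+r(\rho-1)+2r^2(\rho-1)^2$.

Put $Z_t=\mathbb E_QL_t^r\ge1$, and let $\tilde{\mathbb E}$ denote expectation under the density $L_t^r/Z_t$ with respect to $Q$. As $L_t=0$ implies $L_{t+1}=0$, we have shown
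$$
Z_{t+1}\le Z_t\Big(1+\frac{8r^2}n\,\tilde{\mathbb E}\|w_t\|^2\Big).\tag{7}
$$

**Step 3: bounding $w_t$.** Apply Jensen's inequality, then (4) with $Z_t\ge1$, and then (5):
$$
\tfrac1{10}\tilde{\mathbb E}\|w_t\|^2\le\ln\tilde{\mathbb E}\,e^{\|w_t\|^2/10}\le\ln\mathbb E_Q\big[L_t^{r-1/5}e^{V_t}\big]\le\ln\mathbb E_Q\prod_{s\le t}e^{\xi_s},
$$
where $\xi_s=v_s+(r-\tfrac15)\min\{5v_s,\lambda\}$.

We have $0\le\xi_s\le\min\{5rv_s,\,1+\ln4\}$. On $[0,1+\ln4]$, convexity gives $e^\xi\le1+4.2\,\xi$. So (3) implies $\mathbb E_Q[e^{\xi_s}\mid H_{s-1}]\le1+21r\kappa/n$. Iterating over $s$ yields
$$
\tilde{\mathbb E}\|w_t\|^2\le210\,r\kappa t/n .
$$
Substitute this into (7), take logarithms and sum over $t<m$. We obtain $\ln Z_m\le840\,r^3\kappa m^2/n^2$, which proves (a). ∎

For constant $K$, restarts can be avoided altogether at a polynomial cost in the failure probability. The proof is in Appendix B.

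**Theorem 5.2.** *Under $K$-ary feedback with $K<\infty$, every event $E$ determined by the seed and $y_1,\dots,y_n$ satisfies $P(E)\le(e^2n)^{2K}\sqrt{Q(E)}$.*

## 6 Online Learning with Bandit Feedback

### 6.1 Problem setup

The learner now observes only the loss it incurs. The sets $\Theta,\mathcal X$ and the loss $\ell$ remain arbitrary. A *Bernoulli bandit* with mean function $g:\Theta\to[0,1]$ answers each play of $\theta$ with an independent $\mathrm{Bernoulli}(g(\theta))$ loss. Every stochastic algorithm designed for bounded or sub-Gaussian noise applies to it.

### 6.2 Method and results

> **Algorithm 2: Bandits in random order**
>
> **Input:** a stochastic bandit algorithm $\mathcal A$ for horizon $m=\lceil n/2\rceil$.
> 1. Run Algorithm 1, which restarts $\mathcal A$ once.
> 2. On observing a loss $l$, give $\mathcal A$ a fresh $\mathrm{Bernoulli}(1/4+l/2)$ bit in its place.

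**Theorem 6.1.** *Fix a data set with $n\ge3$. Suppose that, over $m$ rounds of the Bernoulli bandit with mean $1/4+\mu/2$, $\mathcal A$ has expected pseudo-regret $R$ and changes its parameter $I$ times in expectation. Then Algorithm 2 satisfies*
$$
\mathbb E_PS_n\le10R,\qquad\mathrm{Inconsistency}(n)\le5I+1,
$$
$$
\mathrm{Regret}(n)\le\min\Big\{10R+2\sqrt n,\ \ 20R+2\max_{t\le n/2}\Gamma_t\Big\}.
$$

Any structure that $\mathcal A$ requires, such as convexity or a margin condition, is needed only for the average loss $\mu$. We give two consequences. All proofs for this section are in Appendix C.

**Corollary 6.2.** *The following hold under bandit feedback in random order.*

1. *With at most $n$ arms and a unique best arm $\theta^*$, the regret can be made $O\big(\sum_{\theta\ne\theta^*}\ln n/\Delta(\theta)\big)$.*
2. *Let $\ell(\theta,x)=\langle\theta,x\rangle\in[0,1]$ on compact subsets of the unit ball of $\mathbb R^d$. Then regret $\tilde O(d\sqrt n)$ and inconsistency $O(d\log n)$ can be achieved together.*

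**Remark 6.1.** Bernasconi et al. (2025) obtained a $\sqrt n$ rate for finite-armed bandits with switching costs by analyzing a specific algorithm. Theorem 6.1 applies to every algorithm and parameter space. In adversarial order, regret plus inconsistency is $\tilde\Omega(n^{2/3})$ even with two arms (Dekel et al., 2014). Item 2 also covers bandit versions of bounded least-squares regression and low-rank approximation, since their squared losses are linear in $O(d^2)$ features.

## 7 Separating the Two Models

We now show that the dependence on $K$ is inherent. An i.i.d. learner meets some points twice, whereas a random-order learner may never do so. We build a problem in which second meetings unlock the optimal parameter.

### 7.1 Problem setup

Fix an integer $G\ge2$ and set
$$
M=G^2,\quad n=G^3,\quad a=\lceil\log_2n\rceil+2,\quad b=\lceil4\log_2n\rceil,\quad h=16M+a .
$$
Let $\mathbb F$ be the field with $2^b$ elements, written as $b$-bit strings. A *secret* is a polynomial $f$ over $\mathbb F$ of degree less than $h$. An *individual* is a pair $(g,i)\in[G]\times[M]$, and $g$ is its *group*.

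Each individual owns $n$ *key points* $z_{g,i,1},\dots,z_{g,i,n}\in\mathbb F$, and all $n^2$ key points are distinct. The other elements of $\mathbb F$ are *free*. The *key* of $f$ at a key point $z$ is the first bit of $f(z)$.

A *certificate* lists $2a$ distinct key points with a claimed key for each. The points form $a$ pairs, and the two points of a pair have the same owner. Different pairs may share an owner. The certificate is *valid* for $f$ if all its claims are correct.

A data point is a triple $(f,g,i)$. There are four kinds of parameters, in which $z$ is free, $\tau\in[n]$, $\beta\in\mathbb F$, and $\sigma$ is a certificate.

| Parameter | Condition | Feedback if the condition holds |
|---|---|---|
| $\mathrm{Read}(g',z,j)$ | $g=g'$ | bit $j$ of $f(z)$ |
| $\mathrm{Probe}(g',\tau,z,\beta)$ | $g=g'$ and $f(z)=\beta$ | $i$ and the key of $f$ at $z_{g,i,\tau}$ |
| $\mathrm{Open}(\sigma,j)$ | $\sigma$ is valid for $f$ | bit $j$ of the coefficient list of $f$ |
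| $\mathrm{Guess}(f')$ | $f=f'$ | $1$ |

If the condition fails, the feedback is $\bot$. A correct guess has loss $0$, a wrong guess has loss $1$, and every other parameter has loss $1/4$. The feedback is $K$-ary with $K=2G^2+1$.

### 7.2 Method and results

**Theorem 7.1.** *For this problem,*
$$
R_{\rm ro}(n)\ge\frac n{16},\qquad R_{\rm iid}(n)=O\Big(\frac{n\log^2n}{\sqrt K}\Big)=O(n^{2/3}\log^2n).
$$
*In particular, $R_{\rm ro}(n)/R_{\rm iid}(n)=\Omega(\sqrt K/\log^2K)$.*

The stochastic learner watches one group until it has seen $a$ repeats, and then reads the secret bit by bit. The test $f(z)=\beta$ filters out points that carry other secrets, so this works for every distribution. Allowing unbounded feedback gives a separation at all horizons at once.

**Theorem 7.2.** *There is a single problem with $R_{\rm iid}(n)=O(\sqrt{n\log n})$ and $R_{\rm ro}(n)\ge n^{3/4}/16$ for all $n\ge5$.*

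Both theorems are proved in Appendix D.

**Remark 7.1.** By Theorem 4.1, every problem with $R_{\rm iid}(n)=O(\sqrt{n\log n})$ has $R_{\rm ro}(n)=O(n^{3/4}\sqrt{\log n})$. The exponent $3/4$ is therefore the largest possible.

**Remark 7.2.** In Theorem 7.1, the loss is determined by the parameter and the feedback. Perturbing each loss by at most $1/n$ makes the loss encode the feedback, and changes regrets by at most $2$. So the separation also holds for noiseless bandit feedback. This is why Theorem 6.1 starts from algorithms that tolerate noise.

## 8 Conclusion

With $K$-ary feedback, the worst-case price of replacing i.i.d. data by a random order is $\sqrt K$ up to logarithmic factors, and restarting attains it. For bandit algorithms that tolerate noise, the price in pseudo-regret is an absolute constant. We do not know whether the factor $\ln n$ in Theorem 4.1 can be removed. It is also open which natural problems with large feedback, such as semi-bandits, admit a cheaper black-box transformation.

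## A Proofs for Section 4

*Proof of Lemma 4.3.* Consider round $t+1$ of one block, so that $t\le m-1\le n/2$. We may assume it is the first block. We use the notation of Section 5.

**Inequality (1).** Condition on the seed. For $s\le t$, the conditional probability of each value of $y_s$ under $P$ is at most twice that under $Q$. Thus (3) gives $\mathbb E_PV_t\le2\kappa t/n$. Moreover $\mathbb E_P\ln L_t\ge0$, since it is a relative entropy. Taking logarithms in (4) gives
$$
\mathbb E_P\|w_t\|^2\le20\kappa t/n .
$$
By (6) and $\sum_jw_t(j)=0$,
$$
\mathbb E_P[\ell(\theta_{t+1},x_{J_{t+1}})\mid H_t]-\mu(\theta_{t+1})
=-\sum_j\frac{w_t(j)}{n-t}\Big(\ell(\theta_{t+1},x_j)-\frac12\Big)\le\frac{\|w_t\|}{\sqrt n}.
$$
The expectation of the right side is at most $\sqrt{20\kappa(m-1)}/n$. Summing over all $n$ rounds proves (1).

**Inequality (2).** Let $\mathrm{OPT}_t=\inf_\theta\sum_{s\le t}\ell(\theta,x_{J_s})$. We first show $\mathbb E_P\mathrm{OPT}_t\ge\mathbb E_Q\mathrm{OPT}_t$, an instance of the comparison of Hoeffding (1963).

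Let $N$ be the count vector of $t$ independent uniform draws from $[n]$. Let $T$ be a uniformly random $t$-set containing the support of $N$. By symmetry, $T$ is a uniform $t$-set and $\mathbb E[N\mid T]=\mathbf 1_T$. The function $N\mapsto\inf_\theta\sum_jN_j\ell(\theta,x_j)$ is concave, so Jensen's inequality gives the claim.

Now condition on the seed, $H_t$ and $J_1,\dots,J_t$. The expected loss in round $t+1$, minus $\mu^*$, is
$$
\frac{n\mu(\theta_{t+1})-\sum_{s\le t}\ell(\theta_{t+1},x_{J_s})}{n-t}-\mu^*
\le\frac{n\Delta(\theta_{t+1})+t\mu^*-\mathrm{OPT}_t}{n-t}.
$$
Its expectation is at most $2\,\mathbb E_P\Delta(\theta_{t+1})+2\Gamma_t/n$. Sum over all rounds, using $\Delta\ge0$ for a shorter last block. ∎

## B Proofs for Section 5

*Proof of Lemma 5.1.* For $t\le1$ we have $\Lambda=1$ and $p_s=q_s$, so the claim holds. Let $t\ge2$, and let $\nu$ be the joint law of the indices $(I_1,\dots,I_t)$ given distinctness. Then
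$$
-\ln D=\mathrm{KL}\Big(\nu\,\Big\|\bigotimes_sq_s\Big)=\mathrm{KL}\Big(\nu\,\Big\|\bigotimes_sp_s\Big)+\sum_s\mathrm{KL}(p_s\|q_s).\tag{8}
$$

Expand the first term on the right by the chain rule, in an order $s_0,\dots,s_{t-1}$. Given the earlier indices, which are distinct, $I_{s_k}$ lies in a set of $p_{s_k}$-mass $1-\sum_{i<k}p_{s_k}(I_{s_i})$. A law supported on a set $A$ has relative entropy at least $-\ln p(A)$ with respect to $p$. Therefore
$$
\mathrm{KL}\Big(\nu\,\Big\|\bigotimes_sp_s\Big)\ge-\sum_{k=0}^{t-1}\mathbb E_\nu\ln\Big(1-\sum_{i<k}p_{s_k}(I_{s_i})\Big).
$$
Average over a uniformly random order and apply Jensen's inequality. The result is at least $-\sum_k\ln(1-kc)$, where
$$
c=\frac1{t(t-1)}\sum_{s\ne s'}\langle p_s,p_{s'}\rangle=\frac1n+\frac{\|w\|^2-W}{t(t-1)},\qquad W=\sum_s\|p_s-u\|^2 .
$$
Using (8) and $\ln x\le x-1$, we get
$$
\ln\Lambda+\sum_s\mathrm{KL}(p_s\|q_s)\le\sum_{k=0}^{t-1}\ln\frac{1-kc}{1-k/n}\le\gamma\,(W-\|w\|^2),
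$$
where
$$
\gamma=\frac1{t(t-1)}\sum_{k=0}^{t-1}\frac k{1-k/n}.
$$
On $[0,1/2]$ we have $1\le1/(1-x)\le1+2x$. Hence $\frac12\le\gamma\le\frac12+\frac{2t-1}{3n}\le\frac56$, and
$$
\ln\Lambda+\tfrac12\|w\|^2\le\sum_s\Big(\tfrac56\|p_s-u\|^2-\mathrm{KL}(p_s\|q_s)\Big).
$$

It remains to bound each summand. The coordinates of $p_s-q_s$ sum to zero, so $\|p_s-q_s\|_\infty\le\frac12\|p_s-q_s\|_1$. Pinsker's inequality then gives
$$
\|p_s-q_s\|^2\le\tfrac12\|p_s-q_s\|_1^2\le\mathrm{KL}(p_s\|q_s).
$$
Also $\|p_s-u\|^2\le\frac65\|p_s-q_s\|^2+6\|q_s-u\|^2$. Each summand is therefore at most $5\|q_s-u\|^2$. ∎

*Proof of Theorem 5.2.* Generate the feedback in each round from an independent uniform random variable. Condition on these variables and on the seed, so that the feedback is deterministic.

For a history $y_1,\dots,y_n$, let $A_{sj}=1$ if $x_j$ would produce $y_s$ in round $s$, and $A_{sj}=0$ otherwise. Let $d_s$ be the $s$-th row sum. The history has probability $\mathrm{per}(A)/n!$ under $P$ and $\prod_s(d_s/n)$ under $Q$.

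Brègman's (1973) theorem states that $\mathrm{per}(A)\le\prod_s(d_s!)^{1/d_s}$ for a square $0/1$ matrix with positive row sums $d_s$. Together with $d!\le e\sqrt d\,(d/e)^d$ and $n!\ge(n/e)^n$, it gives
$$
L_n^2\le\prod_s\exp\Big(\frac{2+\ln d_s}{d_s}\Big)\le\prod_s\Big(1+\frac{4(2+\ln n)}{d_s}\Big).
$$
Here we used $e^x\le1+4x$ on $[0,2]$. Each possible symbol contributes $1/n$ to $\mathbb E_Q[1/d_s\mid H_{s-1}]$, so this expectation is at most $K/n$. Thus $\mathbb E_QL_n^2\le(e^2n)^{4K}$. Remove the conditioning and apply Cauchy–Schwarz. ∎

## C Proofs for Section 6

*Proof of Theorem 6.1.* Regard the random bit as the feedback. All its probabilities lie in $[1/4,3/4]$. A variable in this interval with mean $x$ has variance at most $(3/4-x)(x-1/4)\le x^2/3$. Hence $\kappa\le\kappa_\infty\le1/3$.

The parameters of one run are determined by its seed and its first $m-1\le n/2$ bits. By Theorem 4.2(b), every nonnegative function of these parameters has $P$-expectation at most $e^{5/6}<2.5$ times its $Q$-expectation.

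Under $Q$, $\mathcal A$ faces exactly the Bernoulli bandit with mean $1/4+\mu/2$, whose gaps are $\Delta/2$. Thus $\mathbb E_PS_m\le5R$, and each run makes at most $2.5I$ changes in expectation. There are two runs, and at most one change occurs between them. This proves the first two bounds. The regret bounds follow from (1), where $20\kappa(m-1)\le4n$, and from (2). ∎

*Proof of Corollary 6.2.* For item 1, use UCB1. For losses in $[0,1]$, its expected pseudo-regret is at most $\sum(8\ln m/\delta+(1+\pi^2/3)\delta)$, summed over the gaps $\delta$ of the suboptimal arms (Auer et al., 2002, Theorem 1).

It remains to bound $\Gamma_t$. Let $\eta=2\min_{\theta\ne\theta^*}\Delta(\theta)$. Hoeffding's lemma gives $\mathbb E_Qe^{\eta(\ell(\theta^*,x_{J_s})-\ell(\theta,x_{J_s}))}\le1$ for every $\theta$. Bounding a maximum of exponentials by their sum and using Jensen's inequality,
$$
\Gamma_t=\mathbb E_Q\max_\theta\sum_{s\le t}\big(\ell(\theta^*,x_{J_s})-\ell(\theta,x_{J_s})\big)\le\frac{\ln|\Theta|}\eta .
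$$
Now apply the second regret bound of Theorem 6.1.

For item 2, the mean $1/4+\mu/2$ is linear in dimension $d+1$. Use the rarely switching OFUL algorithm (Abbasi-Yadkori et al., 2011). For bounded actions, coefficient vector and noise, it has expected pseudo-regret $\tilde O(d\sqrt m)$. On a fixed action set, it changes its action only when the determinant of its regularized design matrix doubles, which happens $O(d\log m)$ times. Apply the first regret bound and the inconsistency bound of Theorem 6.1. ∎

## D Proofs for Section 7

We use the following birthday bound. For any distribution on $[N]$, $k\ge2\sqrt N+1$ independent draws contain a repeat with probability at least $1/2$. This is trivial if $k>N$. Otherwise, by Maclaurin's inequality, the uniform distribution maximizes the probability of no repeat, which is then at most $e^{-k(k-1)/(2N)}\le e^{-2}$.

### D.1 Random-order bound of Theorem 7.1

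Choose a secret $f$ uniformly. Let $X$ contain $(f,g,i)$ once for each of the $n$ individuals. Then $\mathrm{Guess}(f)$ has total loss $0$. Fix an algorithm and consider its first $T=\lfloor n/2\rfloor$ rounds.

Call a round a *hit* if the algorithm plays Read or Probe and names the group of the arriving point. Define a *censored run*, with the same $f$, order and seed, as follows. The first $8M$ hits are answered truthfully, and all other rounds return $\bot$. We bound two bad events in the censored run.

*More than $8M$ hits.* Given $f$, the seed and the earlier points, a round is a hit with probability at most $M/(n-T)\le2M/n$. The expected number of hits is at most $M$. By Markov's inequality, this event has probability at most $1/8$.

*A valid certificate or a correct guess.* Condition on the seed and the order. The censored run is determined by at most $16M$ adaptively chosen evaluations of $f$: each of the first $8M$ hits evaluates one free point and at most one key point of the arriving individual.

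The values of $f$ at any $h=16M+a$ distinct points are independent and uniform. So, given the evaluations made, the values at any $a$ unevaluated points remain independent and uniform.

Each individual arrives once, so every pair in a certificate contains an unevaluated point. Each certificate played is therefore valid with probability at most $2^{-a}$. Each guess is correct with probability at most $1/|\mathbb F|\le2^{-a}$. This event has probability at most $T2^{-a}\le1/8$.

Outside these two events, the real and censored runs coincide and no guess is correct. Each of the first $T$ rounds then has loss at least $1/4$. The regret, averaged over $f$, is at least $\frac34\cdot\frac T4\ge\frac n{16}$. ∎

### D.2 Stochastic bound of Theorem 7.1

Fix a distribution, and let $\pi(f)$ be the probability that a point carries the secret $f$. Let $N_f$ count such points among $m$ draws. Only guesses have nonconstant loss, so
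$$
\Gamma_m\le\mathbb E\max_f|N_f-m\pi(f)|\le\Big(\sum_f\mathrm{Var}\,N_f\Big)^{1/2}\le\sqrt m.\tag{9}
$$
Pseudo-regret is nondecreasing in the horizon. It therefore suffices to give an algorithm with $\mathbb ES_n=O(G^2\log^2n)$. Let $C$ be a sufficiently large constant, and round all repetition counts up.

1. Choose a free point $z$ uniformly. For each $j\in[b]$, play $\mathrm{Read}(g',z,j)$ for $CG\ln n$ rounds, with independent uniform $g'$. Let bit $j$ of $\beta$ be the majority of the answers other than $\bot$.
2. For each $g'$, play $\mathrm{Probe}(g',1,z,\beta)$ for $CG\ln n$ rounds. Let $\hat g$ be a group with the most answers other than $\bot$.
3. For $CG^2\ln n$ rounds, play $\mathrm{Probe}(\hat g,t,z,\beta)$, where $t$ is the current time. Form a certificate $\sigma$ from $a$ disjoint pairs of answers, each pair reporting the same $i$.
4. For each $j\in[hb]$, play $\mathrm{Open}(\sigma,j)$ for $C\ln n$ rounds. The majority bits define a secret $\hat f$.
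5. Play $\mathrm{Guess}(\hat f)$ until, after some number $k$ of plays, more than $k/4+\sqrt{n\ln n}$ have failed. From then on, play a parameter that is not a guess.

Ties and missing data are resolved arbitrarily. Steps 1–4 take $O(G^2\log^2n)$ rounds. If they take more than $n$, the desired bound is trivial.

**Case 1: $\pi(f)\le3/4$ for every $f$.** All parameters other than guesses are optimal, so only step 5 contributes. Let $k$ be the number of guesses made by time $n$. Given $\hat f$, Wald's identity shows that the expected pseudo-regret is
$$
\big(\tfrac34-\pi(\hat f)\big)\,\mathbb Ek=\mathbb E[\text{number of failures}-k/4]\le\sqrt{n\ln n}+1 .
$$

**Case 2: $\pi(f^*)>3/4$ for some $f^*$.** Now $\mathrm{Guess}(f^*)$ is optimal. We show that, with probability $1-O(1/n)$, the algorithm plays it in every round after step 4. This gives the required bound.

Two distinct secrets agree at fewer than $h$ points, and $z$ is independent of the data. So the probability that one of the $n$ points has $f\ne f^*$ and $f(z)=f^*(z)$ is at most $nh/(|\mathbb F|-n^2)=O(1/n)$. At this cost we may analyze the coupled process in which a Probe with $\beta=f^*(z)$ returns $\bot$ whenever $f\ne f^*$. In that process, Chernoff and union bounds show that each conclusion below fails with probability $O(1/n)$, given the preceding ones.

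- In step 1, a round returns the correct bit with probability at least $3/(4G)$, and the wrong bit with probability at most $1/(4G)$. Hence $\beta=f^*(z)$.
- In step 2, some group answers with probability at least $3/(4G)$. Hence $\hat g$ answers with probability at least $1/(4G)$.
- Step 3 receives at least $(C/8)G\ln n$ answers. Given their times, the reported indices are i.i.d. on $[G^2]$. Split them into batches of $2G+1$. Each batch independently contains a repeat with probability at least $1/2$, so at least $a$ batches do. The key points are distinct because the times are. Hence $\sigma$ is valid for $f^*$.
- In step 4, each round returns the correct bit with probability more than $3/4$. Hence $\hat f=f^*$.
- In step 5, Hoeffding's inequality bounds the probability of stopping at any given $k\le n$ by $n^{-2}$. Hence the algorithm never stops guessing. ∎

### D.3 Proof of Theorem 7.2

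A *table of size $N$* is a function $f:[N]\times\{0,1\}\to[N^4]$. A data point is a pair $(f,i)$, where $f$ is a table of any size $N$ and $i\in[N]$. There are three kinds of parameters.

- $\mathrm{Probe}(c)$, for $c\in\{0,1\}$, returns $(N,i,f(i,c))$.
- $\mathrm{Open}(\sigma)$ takes a finite list of claims of the form "$f(i',c)=k$". It returns $f$ if $|\sigma|\le10N$ and, for some $i'$, the list contains correct claims about both $f(i',0)$ and $f(i',1)$. Otherwise it returns $\bot$.
- $\mathrm{Guess}(f')$ returns $1$ if $f=f'$, and $\bot$ otherwise.

Probe and Open have loss $1/2$. If $f'$ has size $N'$, then $\mathrm{Guess}(f')$ has loss
$$
\tfrac12+\tfrac12(N')^{-1/4}\big(\mathbb I\{f\ne f'\}-\tfrac14\big).
$$

**Random order.** Choose a uniform table $f$ of size $n$, and let $X$ consist of the points $(f,i)$, $i\in[n]$. Consider the censored run in which Open and Guess always return $\bot$. It reveals at most one entry for each $i$, and the other entries remain independent and uniform.

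A successful Open or Guess must name an unrevealed entry correctly. In one round this has probability at most $10n/n^4$. So, with probability at least $1-10/n^2\ge1/2$, the real run equals the censored one and every round has loss at least $1/2$. On $X$, $\mathrm{Guess}(f)$ has the smallest possible loss in every round, namely $1/2-n^{-1/4}/8$. The regret is therefore at least $n^{3/4}/16$.

**Stochastic model.** The bound (9) still holds. Use the following algorithm, stopped at time $n$.

1. Make $C\ln n$ probes, and let $\hat N$ be the most frequent size.
2. Repeat $C\ln n$ times: make $\lceil8\sqrt{\hat N}\rceil$ probes with independent uniform $c$, and submit their results in one Open.
3. Guess each returned table $C\ln n$ times. Let $\hat f$ be one with the most successes, or any table if none was returned.
4. Run step 5 of Appendix D.2.

If no table has mass above $3/4$, then Probe and Open are optimal. Step 3 costs $O(\log^2n)$, and step 4 costs at most $\sqrt{n\ln n}+1$ as in Case 1 above.

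Otherwise let $f^*$, of size $N$, have mass above $3/4$, so that $\mathrm{Guess}(f^*)$ is optimal. Then $\hat N=N$ with probability $1-O(1/n)$. Given this, consider one repetition of step 2. The following events occur in turn with the stated conditional probabilities:

- At least $4\sqrt N$ of the probes meet $f^*$, with probability at least $1/2$ by Markov's inequality.
- Two of these probes have the same $i$, with probability at least $1/2$.
- The first such pair uses different values of $c$, with probability $1/2$.
- The Open meets $f^*$, with probability at least $3/4$.

Each repetition thus returns $f^*$ with probability at least $3/32$, independently of the others. By Chernoff bounds, with probability $1-O(1/n)$ we have $\hat f=f^*$ and step 4 never stops guessing.

On this event, steps 1 and 3 cost $O(\log^2n)$. Each round of step 2 has gap at most $N^{-1/4}$. Bounding a minimum by the geometric mean, step 2 costs at most
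$$
N^{-1/4}\min\{n,\ O(\sqrt N\log n)\}=O(\sqrt{n\log n}).
$$
The complementary event contributes $O(1)$. Together with (9), this gives $R_{\rm iid}(n)=O(\sqrt{n\log n})$. ∎
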